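# Spectral Rounding Converges Geometrically for Every Number of Parts

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

Spectral rounding, due to Miller and Tolliver, repeatedly reweights a graph in order to drive the $k$ smallest eigenvalues of its normalized Laplacian to zero. Their convergence argument treats one eigenvector and gives no rate. We prove geometric convergence for every $k$ whenever $\lambda_1+\dots+\lambda_k<1$, for both a randomized and a deterministic reweighting. A third reweighting reaches exactly $k$ components in at most as many steps as there are edges. No eigenvalue gap is needed, and no bound on the ratios of the weights. For every $k$ the threshold $1$ is optimal among all reweighting schemes. For $k=2$ we show that the original algorithm, unmodified, converges geometrically and never backtracks.

## 2 Introduction

Clustering and image segmentation are often posed as the search for a small normalized cut [13]. The usual spectral approach embeds the vertices once and then cuts the embedding. Its guarantees are the higher-order Cheeger inequalities [9], whose sharp form was recently obtained by Li [10].

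Miller and Tolliver [11] proposed to let the graph itself evolve. Edges across which the low eigenvectors vary strongly are weakened, the eigenvectors are recomputed, and the process repeats. Two questions follow, and the Cheeger inequalities answer neither. Does the process reach $k$ pieces? If so, how many iterations does it take?

The argument for convergence in [11, §§4.5–4.6] assumes $\lambda_k<1$. It is carried out for a single simple eigenvalue and proceeds by compactness, so it does not bound the number of iterations. The treatment of several eigenvectors in [11, §4.7] is unfinished. We know of no later proof for general $k$, and of no rate even for $k=2$.

Nie *et al.* [12] and Andreotti *et al.* [2] also change weights in order to make eigenvalues vanish, but they use the unnormalized Laplacian. There the sum of the $k$ smallest eigenvalues is concave and monotone in the weights, and it can be made zero by isolating vertices. Normalization destroys these properties. For instance, removing an edge can increase $\lambda_2$ [4].

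We show that the normalized sum nevertheless obeys an explicit inequality under any change to one edge. We then bound the second-order term of that inequality from below. The edge fractions and the stereographic multiplier that we use come from [11]. Moving along lines on which an objective cannot get worse is the idea of pipage rounding [1]. Averaging a rank-one update formula over edges is familiar from [3], and using noise to leave saddle points from [7].

### 2.1 Problems and Results

Let $G=(V,E,w)$ have $n$ vertices, $m$ edges, and normalized Laplacian eigenvalues $0=\lambda_1\le\dots\le\lambda_n\le2$. For $k\ge2$ we measure progress by one of the "norms" of [11],
$$\|w\|_k=\lambda_1+\dots+\lambda_k .$$
It vanishes exactly when there are at least $k$ components. In §4.1 we define three steps, each computed from the first $k$ eigenpairs. `Coin-Step` reweights all edges at once, using the multiplier of [11] as a probability. `Halve-Step` and `Delete-Step` are deterministic and change one edge. We write $w^t$ for the weighting after $t$ steps.

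**Theorem 1.** *Let $G$ be connected, with $\|w\|_k\le1-\gamma_0$ for some $\gamma_0>0$. None of the three steps increases $\|\cdot\|_k$, and the following hold with an absolute constant $c>0$.*

*(a) Under* `Coin-Step`*, $\ \mathbb E\|w^t\|_k\le(1-c\gamma_0^9/m^3)^t\,\|w\|_k$. In particular $\|w^t\|_k\to0$ almost surely.*

*(b) Under* `Halve-Step`*, $\ \|w^t\|_k\le(1-c\gamma_0^3/m^2)^t\,\|w\|_k$.*

*(c) After at most $m-n+k$ applications of* `Delete-Step` *the graph has exactly $k$ components, none of them a single vertex.*

For $k=2$ the hypothesis is $\lambda_2<1$, as in [11]. In this case the algorithm of [11] needs no change. Given an eigenvector $f$ for $\lambda_2$, its rule [11, Eq. 4.23] is
$$w'_e=\frac{w_e}{1+\delta_e^2},\qquad \delta_e=\frac{(f(u)-f(v))^2}{f(u)^2+f(v)^2},\qquad e=uv. \tag{2.1}$$
If $f(u)=f(v)=0$, any value of $\delta_e$ in $[0,2]$ may be used.

**Theorem 2.** *Let $G$ be connected with $\lambda_2<1$, and let $f$ be any eigenvector for $\lambda_2$, which need not be simple. Then (2.1) gives*
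$$\lambda_2(w')\le\Big(1-\frac{(1-\lambda_2)^2}{2^{14}n^4}\Big)\lambda_2 .$$
*Hence the* `SR-Algorithm` *of [11] always accepts its full step, and it reaches $\lambda_2(w^t)\le\varepsilon$ in $O(n^4(1-\lambda_2)^{-2}\log(1/\varepsilon))$ iterations.*

### 2.2 Quality of the Bounds

In §5 we show that the threshold $1$ cannot be raised, and that the condition $\lambda_k<1$ of [11] is insufficient already for $k=3$. We also show that the several-eigenvector rule of [11] can stall without the coins. If more than $k$ eigenvectors may be used, the hypothesis of Theorem 1 weakens to $\sum_i(1-\lambda_i)_+>k-1$ (Corollary 1).

Apart from deletion, all our steps multiply weights by factors in $[1/5,1]$. Such a step changes each eigenvalue by a factor of at most $5$, so convergence cannot be faster than geometric. We do not claim that the powers of $m$ and $n$ are optimal. Like the theorem of [11], our results assume exact eigenpairs and concern convergence. They do not bound the normalized cut of the output in the original graph.

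## 3 Preliminaries

Graphs have positive edge weights and no loops, parallel edges or isolated vertices. Let $W$ be the weighted adjacency matrix and $D=\operatorname{diag}(d_u)$ the degree matrix. Put $L=D-W$ and $N=D^{-1/2}WD^{-1/2}$. Fix any $f_1,\dots,f_n$ with $Lf_i=\lambda_iDf_i$ and $f_i^TDf_j=\delta_{ij}$. Multiplying all weights by one constant leaves the eigenvalues unchanged. Write
$$\Lambda=\|w\|_k,\qquad K=\operatorname{diag}(\lambda_1,\dots,\lambda_k),\qquad \gamma=1-\lambda_k,\qquad \eta=\frac{\gamma^3}{2^{16}m}.$$
Through §4.4 we assume only that $0<\lambda_k<1$.

An edge $e=uv$ has the **fraction** $a_e/b_e$, where
$$a_e=w_e\sum_{i\le k}(f_i(u)-f_i(v))^2,\qquad b_e=w_e\sum_{i\le k}\lambda_i\big(f_i(u)^2+f_i(v)^2\big).$$
These are the edge terms of the quotient in [11, Lemma 4], with unit coefficients. Both sum to $\Lambda$ over the edges. Put $g_e=b_e-a_e$ and $\Gamma=\sum_e|g_e|$.

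The analysis transfers the eigenvectors from the vertices to the edges. For $u\in e$ let $p_{ue}=w_e/d_u$, and define vectors in $\mathbb R^k$ by
$$h_e=\Big(\sqrt{\tfrac{w_e}{2-\lambda_i}}\,(f_i(u)+f_i(v))\Big)_{i\le k},\quad t_u=\Big(\sqrt{(2-\lambda_i)d_u}\,f_i(u)\Big)_{i\le k},\quad r_{ue}=h_e-\sqrt{p_{ue}}\,t_u .$$
Set
$$\bar a_e=|r_{ue}|^2+|r_{ve}|^2,\quad \bar b_e=h_e^TKh_e,\quad c_e=\bar a_e+\bar b_e,\quad \pi_e=|h_e|^2,\quad \sigma_u=1-|t_u|^2 .$$
A sum over $u,e$ runs over incident pairs.

**Lemma 1.** *We have*
$$\sum_eh_eh_e^T=I,\qquad \sum_{e\ni u}\sqrt{p_{ue}}\,r_{ue}=0,\qquad \sum_{u,e}r_{ue}r_{ue}^T=K,\qquad r_{ue}+r_{ve}=Kh_e. \tag{3.1}$$
*Moreover $\bar b_e-\bar a_e=g_e$, $\ c_e\le3(a_e+b_e)$, $\ \pi_e\le1$ and $\sigma_u\ge0$.*

*Proof.* The equation $(D+W)f_i=(2-\lambda_i)Df_i$ gives the first identity, and hence $\pi_e\le1$. It also gives $\sum_{e\ni u}\sqrt{p_{ue}}h_e=t_u$, which is the second identity. Therefore
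$$\sum_{u,e}r_{ue}r_{ue}^T=2I-\sum_ut_ut_u^T=K.$$
The fourth identity follows from $\sqrt{p_{ue}}t_u+\sqrt{p_{ve}}t_v=(2I-K)h_e$.

Fix $i$, and let $\lambda=\lambda_i$, $s=f_i(u)+f_i(v)$ and $d=f_i(u)-f_i(v)$. Apart from the factor $w_e$, coordinate $i$ contributes the following to $a_e,b_e,\bar a_e,\bar b_e$ respectively:
$$d^2,\qquad \frac{\lambda(s^2+d^2)}2,\qquad \frac{\lambda^2s^2}{2(2-\lambda)}+\frac{(2-\lambda)d^2}2,\qquad \frac{\lambda s^2}{2-\lambda}.$$
The claims on $g_e$ and $c_e$ follow, since $0\le\lambda<1$.

Finally, let $\tilde t_u\in\mathbb R^n$ be defined like $t_u$, using all $n$ eigenvectors. The Gram matrix of these vectors is $I+N$, so
$$|\tilde t_u|=1,\qquad \tilde t_u\cdot\tilde t_v=\sqrt{p_{ue}p_{ve}}\quad(e=uv). \tag{3.2}$$
Thus $\sigma_u$ is the squared length of the last $n-k$ coordinates of $\tilde t_u$. □

## 4 Spectral Rounding with Several Eigenvectors

§4.1 defines the steps. §4.2 bounds the norm after a reweighting, and §4.3 shows that the first- and second-order terms of this bound cannot both be small. §4.4 turns this into progress per step. Theorems 1 and 2 are proved in §4.5 and §4.6.

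### 4.1 The Algorithms

Let $\Psi_e=b_e^2/(a_e^2+b_e^2)$, with $\Psi_e=1/2$ if $a_e=b_e=0$. This is the stereographic height of the inverse fraction. Define the **curvature** of $e=uv$ as $Q_e=Q_{ue}+Q_{ve}$, where
$$Q_{ue}=(p_{ue}-\pi_e)|r_{ue}|^2+(h_e\cdot r_{ue})^2 .$$
Each algorithm repeats one of the following steps while $\|w\|_k>0$.

**Algorithm 1** `Coin-Step`

1. Mark each edge $e$ independently with probability $1-\Psi_e$.
2. Let $w_\alpha$ be $w$ with the marked weights multiplied by $(1-\alpha)/(1+\alpha)$.
3. Return the $w_\alpha$ of least norm, where $\alpha$ ranges over $0$ and the powers of two in $[\eta/64,1/2]$.

**Algorithm 2** `Halve-Step`: halve the weight of an edge that maximizes $Q_e-2g_e$.

**Algorithm 3** `Delete-Step`: delete any edge with $a_e\ge b_e$ and $a_e>0$.

### 4.2 From Edge Weights to Eigenvalue Sums

Let $w'_e=(1+x_e)w_e$, with all $x_e>-1$. Define
$$U=\sum_ex_eh_eh_e^T,\quad Y=\sum_{u,e}x_er_{ue}r_{ue}^T,\quad s_u=\sum_{e\ni u}x_e\sqrt{p_{ue}}\,r_{ue},\quad Z=\sum_u\frac{s_us_u^T}{1+\bar x_u},$$
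where $\bar x_u=\sum_{e\ni u}p_{ue}x_e$.

**Lemma 2.** $\ \|w'\|_k\le\operatorname{tr}\big[(I+U)^{-1}(K+Y-Z)\big]$.

*Proof.* Let $C$ be the normalized incidence matrix of $w'$ (compare [8]), with $C_{ue}=\sqrt{w'_e/d'_u}$ for $u\in e$ and zeros elsewhere. Then $CC^T=I+N'$, so the $k$ largest eigenvalues of $C^TC$ sum to $2k-\|w'\|_k$. Let $H$ have rows $\sqrt{1+x_e}\,h_e^T$. By (3.1), $H^TH=I+U$ is positive definite.

Ky Fan's principle [5] says that if $A$ is symmetric and $X$ has $k$ orthonormal columns, then $\operatorname{tr}X^TAX$ is at most the sum of the $k$ largest eigenvalues of $A$. Taking $A=C^TC$ and $X=H(I+U)^{-1/2}$ gives
$$\|w'\|_k\le\operatorname{tr}\big[(I+U)^{-1}(2H^TH-H^TC^TCH)\big].$$
Substitute $h_e=r_{ue}+\sqrt{p_{ue}}t_u$ at each end of each edge. By (3.1),
$$2H^TH=K+Y+\sum_u\big(s_ut_u^T+t_us_u^T+(1+\bar x_u)t_ut_u^T\big),$$
and row $u$ of $CH$ is $(1+\bar x_u)^{-1/2}(s_u+(1+\bar x_u)t_u)^T$. Subtracting gives $2H^TH-H^TC^TCH=K+Y-Z$. □

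When one edge changes, the bound can be evaluated exactly.

**Lemma 3.** *We have $Q_{ue}\ge p_{ue}\sigma_u|r_{ue}|^2\ge0$. If a single weight $w_e$ is multiplied by $1+x>0$, then*
$$\|w'\|_k\le\Lambda-\frac1{1+x\pi_e}\Big(xg_e+x^2\sum_{u\in e}\frac{Q_{ue}}{1+xp_{ue}}\Big). \tag{4.1}$$

*Proof.* We omit the subscript $e$. Since $p_u|t_u|^2=|h-r_u|^2$, we have $p_u\sigma_u=p_u-\pi+2h\cdot r_u-|r_u|^2$. Hence
$$Q_u=p_u\sigma_u|r_u|^2+(h\cdot r_u-|r_u|^2)^2,$$
which proves the first claim.

In Lemma 2 we now have
$$(I+U)^{-1}=I-\frac{x\,hh^T}{1+x\pi},\qquad Y-Z=\sum_{u\in e}\frac{x\,r_ur_u^T}{1+xp_u}.$$
Also $h^TKh=\sum_{u\in e}h\cdot r_u$. So the trace in Lemma 2 equals
$$\Lambda+\frac1{1+x\pi}\sum_{u\in e}\Big(\frac{x(1+x\pi)|r_u|^2-x^2(h\cdot r_u)^2}{1+xp_u}-x\,h\cdot r_u\Big).$$
The summand is $x(|r_u|^2-h\cdot r_u)-x^2Q_u/(1+xp_u)$. Its first part sums to $x(\bar a_e-\bar b_e)=-xg_e$. □

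Thus an edge with $a_e\ge b_e$ can be weakened by any amount without increasing the norm.

### 4.3 Curvature at Balanced Edges

Call $e$ **balanced** if $c_e>0$ and $|g_e|\le\gamma c_e/8$. The next lemma handles the case where nearly all fractions are equal, which is where the argument of [11, §4.7] stops.

**Lemma 4.** *If $\Gamma\le\gamma\Lambda/32$, then $\sum_{e\text{ balanced}}Q_e\ge\eta\Lambda$.*

*Proof.* Call a balanced edge $e=uv$ *useful* if $\min(p_{ue},p_{ve})\le1/2$. In Steps 1–3 we fix a useful edge, omit its subscript, and write $p=p_{ue}$ and $q=p_{ve}$. Balance gives $\bar a,\bar b\in[7c/16,9c/16]$.

*Step 1: both $r_u$ and $r_v$ are long.* By (3.1), $|r_u+r_v|^2=|Kh|^2\le(1-\gamma)\bar b$. Hence
$$2|r_u||r_v|\ge\bar a-|r_u+r_v|^2\ge\gamma\bar b-g\ge 5\gamma c/16 .$$
Each of $|r_u|^2,|r_v|^2$ is at most $9c/16$. Each is therefore at least $25\gamma^2c/576\ge\gamma^2c/24$. By Lemma 3,
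$$Q_e\ge\frac{\gamma^2c}{24}\,(p\sigma_u+q\sigma_v). \tag{4.2}$$
Steps 2 and 3 show that
$$p\sigma_u+q\sigma_v\ge\frac{\gamma\bar b}{60\lambda_k}. \tag{4.3}$$

*Step 2: the case $\lambda_k\ge1/10$.* Let $\mu_i=1-\lambda_i$. The matrix $N$ is entrywise nonnegative with zero diagonal, so
$$0\ge(N-N^3)_{uu}=\sum_{i=1}^n\mu_i\lambda_i\,\tilde t_u(i)^2 .$$
We have $\mu_i\ge\gamma$ for $i\le k$, and $\mu_i\lambda_i\ge-2$ for all $i$. Thus $2\sigma_u\ge\gamma\,t_u^TKt_u$, and likewise for $v$. Since $\sqrt p\,t_u+\sqrt q\,t_v=(2I-K)h$,
$$p\sigma_u+q\sigma_v\ge\frac\gamma4\,h^T(2I-K)K(2I-K)h\ge\frac{\gamma\bar b}4 .$$
This implies (4.3).

*Step 3: the case $\lambda_k<1/10$.* By (3.2), the vector $\sqrt p\,\tilde t_u-\sqrt q\,\tilde t_v$ has squared length $p+q-2pq$. This is at least $(p+q)/3$, because $1/p+1/q\ge3$. Its first $k$ coordinates form $r_v-r_u$, of squared length at most $2\bar a\le3\bar b$. Its other coordinates have squared length at most $2(p\sigma_u+q\sigma_v)$.

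Furthermore $(2-\lambda_k)|h|\le\sqrt p+\sqrt q$, so $|h|^2\le p+q$ and $\bar b\le\lambda_k(p+q)$. Therefore
$$2(p\sigma_u+q\sigma_v)\ge\frac{\bar b}{3\lambda_k}-3\bar b\ge\frac{\bar b}{30\lambda_k},$$
which again implies (4.3).

Combining (4.2), (4.3) and $\lambda_k\le\Lambda$, every useful edge satisfies
$$Q_e\ge\frac{\gamma^3c_e^2}{2^{12}\Lambda}. \tag{4.4}$$

*Step 4: useful edges carry a quarter of $\Lambda$.* Let $I_u=\sum_{e\ni u}|r_{ue}|^2$, so that $\sum_uI_u=\sum_e\bar a_e=\Lambda$. The second identity of (3.1) and Cauchy–Schwarz give
$$p_{ue}|r_{ue}|^2\le(1-p_{ue})(I_u-|r_{ue}|^2),\qquad\text{that is,}\qquad |r_{ue}|^2\le(1-p_{ue})I_u .$$
A vertex $u$ has at most one edge with $p_{ue}>1/2$. So the edges with $p_{ue},p_{ve}>1/2$ contribute at most $\Lambda/2$ to $\sum\bar a_e$. The edges that are not balanced contribute at most $8\Gamma/\gamma\le\Lambda/4$. Hence $\sum_{\text{useful}}c_e\ge\Lambda/4$, and so $\sum_{\text{useful}}c_e^2\ge\Lambda^2/(16m)$. Summing (4.4) finishes the proof. □

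By Lemmas 3 and 4, $\|\cdot\|_k$ has no local minimum at which $0<\lambda_k<1$. Either some $g_e$ is nonzero or some $Q_e$ is positive, and in both cases an arbitrarily small change to one weight lowers the norm.

### 4.4 Progress of a Single Step

**Lemma 5.** `Halve-Step` *returns $w'$ with $\|w'\|_k\le(1-\eta/(4m))\Lambda$.*

*Proof.* Let $M=\max_e(Q_e-2g_e)$. Since $\sum g_e=0$, we have $M\ge\frac1m\sum Q_e$. The negative $g_e$ sum to $-\Gamma/2$, so also $M\ge\Gamma/m$. Lemma 4 gives $M\ge\eta\Lambda/m$. For $x=-1/2$ all denominators in (4.1) lie in $[1/2,1]$, so the norm falls by at least $M/4$. □

**Lemma 6.** `Delete-Step` *always has an edge available, isolates no vertex, and does not increase the norm.*

*Proof.* An eligible edge $e=uv$ exists because $\sum a_e=\sum b_e>0$. If $e$ were the only edge at $u$, then $f_i(u)-f_i(v)=\lambda_if_i(u)$ for all $i$. This would give $a_e\le\lambda_kb_e\le\lambda_ka_e$, which is impossible. So all degrees remain positive, and the eigenvalues are continuous as $w_e\downarrow0$. Since $g_e\le0$, (4.1) gives $\|w'\|_k\le\Lambda$ for $-1<x\le0$. Let $x\downarrow-1$. □

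**Lemma 7.** `Coin-Step` *returns $w'$ with $\|w'\|_k\le\Lambda$ and $\mathbb E\|w'\|_k\le(1-2^{-15}\eta^3)\Lambda$.*

*Proof.* The first claim holds because $\alpha=0$ is allowed. For the second, it suffices to bound $\mathbb E\|w_\alpha\|_k$ for one fixed power of two $\alpha\in[\eta/64,\eta/32]$. Let $\xi_e=-1$ on marked edges and $\xi_e=1$ on the others. Up to scaling, $w_\alpha$ is the reweighting of §4.2 with $x=\alpha\xi$.

*Expansion.* By (3.1), $U$ has operator norm at most $\alpha$, and $Y$ has trace norm at most $\alpha\Lambda$. Cauchy–Schwarz gives $\sum|s_u|^2\le\alpha^2\Lambda$. Since $\|(I+U)^{-1}\|\le2$,
$$\begin{aligned}
\operatorname{tr}(I+U)^{-1}K&\le\Lambda-\operatorname{tr}UK+\operatorname{tr}U^2K+2\alpha^3\Lambda,\\
\operatorname{tr}(I+U)^{-1}Y&\le\operatorname{tr}Y-\operatorname{tr}UY+2\alpha^3\Lambda,\\
\operatorname{tr}(I+U)^{-1}Z&\ge(1+\alpha)^{-2}\textstyle\sum_u|s_u|^2\ \ge\ \sum_u|s_u|^2-2\alpha^3\Lambda .
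\end{aligned}$$
Lemmas 1 and 2 now give
$$\|w_\alpha\|_k\le\Lambda-\alpha\sum_e\xi_eg_e+\alpha^2R(\xi)+6\alpha^3\Lambda, \tag{4.5}$$
where $R(x)=\operatorname{tr}U^2K-\operatorname{tr}UY-\sum_u|s_u|^2$ is a quadratic form on $\mathbb R^E$.

*The form $R$.* Its diagonal entry at $e$ is
$$\pi_e\bar b_e-\sum_{u\in e}\big((h_e\cdot r_{ue})^2+p_{ue}|r_{ue}|^2\big)=\pi_eg_e-Q_e .$$
Since $\sum h_eh_e^T=I$, the matrix $U$ is a compression of $\operatorname{diag}(x)$. Hence $U^2\preceq\sum x_e^2h_eh_e^T$, and $\operatorname{tr}U^2K\le\sum x_e^2\bar b_e$. Also
$$|\operatorname{tr}UY|\le\sum_{u,e}|x_e||r_{ue}||Ur_{ue}|\le\tfrac12\sum_ex_e^2\bar a_e+\tfrac12\operatorname{tr}U^2K .$$
So $R(x)\le\frac32\sum x_e^2c_e$ for every $x$.

*Expectation.* Let $\theta_e=\mathbb E\xi_e=2\Psi_e-1$ and $\chi=\sum\theta_eg_e$. If $a_e=b_e=0$, then $\theta_e=g_e=c_e=0$. Otherwise $\theta_e$ has the sign of $g_e$, and
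$$\frac{|g_e|}{a_e+b_e}\le|\theta_e|\le\frac{2|g_e|}{a_e+b_e}.$$
The lower bound and Cauchy–Schwarz give $\chi\ge\Gamma^2/(2\Lambda)$. The upper bound and Lemma 1 give $|\theta_e|c_e\le6|g_e|$. It follows that $R(\theta)\le9\chi$, and that $1-\theta_e^2\ge7/16$ on balanced edges. By independence,
$$\mathbb E R(\xi)=R(\theta)+\sum_e(1-\theta_e^2)(\pi_eg_e-Q_e)\le9\chi+\Gamma-\tfrac7{16}\sum_{\text{balanced}}Q_e .$$
Insert this in (4.5). Using $9\alpha\le1/2$ and $\alpha^2\Gamma\le\alpha\Gamma^2/(8\Lambda)+2\alpha^3\Lambda$, we get
$$\mathbb E\|w_\alpha\|_k\le\Lambda-\frac{\alpha\Gamma^2}{8\Lambda}-\frac{7\alpha^2}{16}\sum_{\text{balanced}}Q_e+8\alpha^3\Lambda .$$
If $\Gamma>\gamma\Lambda/32$, the first subtracted term is at least $\alpha^2\eta\Lambda$. Otherwise Lemma 4 makes the second at least $\frac7{16}\alpha^2\eta\Lambda$. As $8\alpha\le\eta/4$, the expected decrease is at least $\frac3{16}\alpha^2\eta\Lambda\ge2^{-15}\eta^3\Lambda$. □

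### 4.5 Convergence of the Algorithms

*Proof of Theorem 1.* By Lemmas 5–7 and induction, the norm never increases. So $\lambda_k(w^t)\le\|w^t\|_k\le1-\gamma_0$ throughout. Iterating Lemmas 7 and 5 gives the bounds in (a) and (b). Almost sure convergence follows because the norms are nonincreasing and their expectations tend to zero.

For (c), Lemma 6 applies as long as there are fewer than $k$ components. A deletion adds at most one component, so the process stops at exactly $k$. At least $n-k$ edges then remain. □

The lemmas assume only $0<\lambda_k<1$, so further eigenvectors can make up for a large sum.

**Corollary 1.** *Let $G$ be connected with $\sum_{i=1}^n(1-\lambda_i)_+>k-1$. Choose $\gamma_0>0$ with $\sum_i(1-\gamma_0-\lambda_i)_+\ge k-1$. While $\lambda_k>0$, perform each step with $k$ replaced by*
$$j(w)=\min\Big\{j:\ \sum_{i\le j}(1-\gamma_0-\lambda_i)\ge k-1\Big\}.$$
*Then (a)–(c) of Theorem 1 hold, with $n$ in place of $\|w\|_k$ on the right-hand sides.*

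*Proof.* Let $j=j(w)$. Every summand is less than $1$, so $j\ge k$. The last summand is positive by minimality, so $\lambda_j<1-\gamma_0$. A step does not increase $\|\cdot\|_j$. Hence $j(w')$ is defined and is at most $j$, and $\|w'\|_{j(w')}\le\|w'\|_j$. The proof of Theorem 1 now applies to the potential $\|w\|_{j(w)}$, which lies between $\|w\|_k$ and $n$. (Count the potential as zero once the process has stopped.) □

### 4.6 The Original Rule for Two Parts

As in nodal domain arguments [6], we treat the positive and negative parts of the eigenvector separately. The gain on each part is a quantitative form of [11, Lemma 2].

*Proof of Theorem 2.* Write $\lambda=\lambda_2$, $\gamma=1-\lambda$ and $f_u=f(u)$. Let $y=f_+$ and $\tilde y=(-f)_+$. Both are nonzero, since $f^TD\mathbf 1=0$. For $e=uv$ put
$$A_e=(y_u-y_v)(f_u-f_v),\qquad B_e=y_u^2+y_v^2,$$
and define $\tilde A_e,\tilde B_e$ in the same way from $-f$. For $z=\beta y+\tilde\beta\tilde y$ we have
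$$(z_u-z_v)^2\le\beta^2A_e+\tilde\beta^2\tilde A_e,\qquad z_u^2+z_v^2=\beta^2B_e+\tilde\beta^2\tilde B_e .$$
The inequality is Cauchy–Schwarz if $f_uf_v<0$, and is an equality otherwise. By the min-max principle, $\lambda_2(w')$ is at most the larger of $\sum w'_eA_e/\sum w'_eB_e$ and its counterpart for $-f$. By symmetry it suffices to bound the first.

Scale $f$ so that $\sum w_eB_e=1$. Then $\sum w_eA_e=y^TLf=\lambda$. Consider only edges with $B_e>0$, labelled so that $y_u\ge y_v$. Let $\rho_e=(y_u-y_v)^2/B_e\in[0,1]$. If $y_v>0$, then $\delta_e=\rho_e$ and $A_e=\rho_eB_e$. If $y_v=0$, then $\delta_e\ge\rho_e=1$ and $A_e\ge B_e$. With $\psi(s)=1/(1+s^2)$, both cases give
$$(\psi(\lambda)-\psi(\delta_e))(A_e-\lambda B_e)\ge\tfrac14|\rho_e^2-\lambda^2|\,|A_e-\lambda B_e| .$$
Since $\sum w_e(A_e-\lambda B_e)=0$ and $\sum w'_eB_e\le1$, we obtain
$$\lambda-\frac{\sum w'_eA_e}{\sum w'_eB_e}\ge\frac\Delta4,\qquad\text{where }\ \Delta=\sum_ew_e|\rho_e^2-\lambda^2|\,|A_e-\lambda B_e| .$$
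It remains to show that $\Delta\ge\gamma^2\lambda/(2^{12}n^4)$.

*Case 1: $\lambda\ge1/(16n^2)$.* Let $T=\sum w_eB_e|\rho_e-\lambda|$. Take a level set $S=\{u:y_u\ge s\}$ with $s>0$. Summing $f_u\,(Lf-\lambda Df)_u=0$ over $u\in S$ gives
$$\sum_{e\text{ leaving }S}w_e\,y_v(y_u-\gamma y_v)=\sum_{e\cap S\ne\emptyset}w_e(\lambda B_e-A_e)\le T .$$
The terms on the left are nonnegative, and there are at most $n$ nonempty level sets. Hence $\sum_ew_ey_v(y_u-y_v)\le nT$.

Suppose $|\rho_e-\lambda|\le\gamma\lambda/2$. Then $y_uy_v=(1-\rho_e)B_e/2\ge\gamma B_e/4$, and $(y_u-y_v)/y_u\ge\sqrt{\rho_e}\ge\sqrt{\lambda/2}$. Thus $y_v(y_u-y_v)\ge\gamma\sqrt\lambda\,B_e/6$. The remaining edges contribute at most $2T/(\gamma\lambda)$ to $\sum w_eB_e$. Therefore
$$1\le\frac{6nT}{\gamma\sqrt\lambda}+\frac{2T}{\gamma\lambda}\le\frac{14nT}{\gamma\sqrt\lambda}.$$
By Cauchy–Schwarz,
$$\Delta\ge\lambda\sum_ew_eB_e(\rho_e-\lambda)^2\ge\lambda T^2\ge\frac{\gamma^2\lambda^2}{196n^2}\ge\frac{\gamma^2\lambda}{3136n^4}.$$

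*Case 2: $\lambda<1/(16n^2)$.* For $s>0$ the eigenvalue equation gives
$$\sum_{e:\ y_v<s\le y_u}w_e(f_u-f_v)=\lambda\sum_{u:\ y_u\ge s}d_uy_u\le\frac\lambda s .$$
The term of an edge $e$ on the left integrates over $s$ to $w_eA_e$. Let $\tau=1/(2n)$, and call an edge *short* if $y_v\ge\exp(-\tau)y_u$. The intervals $(y_v,y_u]$ of short edges are covered by at most $n$ intervals $(\exp(-\tau)y_u,y_u]$. So short edges contribute at most $n\tau\lambda=\lambda/2$ to $\sum w_eA_e$.

Every other edge has $\rho_e\ge1-1/\cosh\tau\ge1/(9n^2)$. For these edges $\rho_e^2-\lambda^2\ge1/(120n^4)$, and $A_e-\lambda B_e\ge(1-\lambda/\rho_e)A_e\ge7A_e/16$. Hence $\Delta\ge7\lambda/(3840n^4)$, which suffices.

The reweighted graph is still connected and $1-\lambda_2$ has increased, so the estimate can be iterated. □

## 5 Extremal Examples

### 5.1 The Threshold

Every weighted graph on $2k-1$ vertices has $\|w\|_k\ge1$. Indeed, its eigenvalues sum to $2k-1$, and the largest $k-1$ of them are each at most $2$. So no sequence of reweightings of such a graph has $\lambda_k\to0$.

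Now take $k-2$ disjoint edges and a three-vertex path, all with unit weights. The eigenvalue $0$ has multiplicity $k-1$, and $\lambda_k=1$. Joining the pieces by very light edges gives connected graphs on $2k-1$ vertices with $\|w\|_k$ arbitrarily close to $1$. Thus, for every $k$ and every scheme, the constant $1$ in Theorem 1 cannot be raised. The same graphs show that $k-1$ in Corollary 1 cannot be lowered.

The unweighted $5$-cycle has $\lambda_3=1-\cos(2\pi/5)<1$, and it has $2\cdot3-1$ vertices. So $\lambda_k<1$ does not imply that $\lambda_k$ can be driven to zero.

### 5.2 The Need to Break Symmetry

Take $k=3$ and the unweighted cycle on $n\ge7$ vertices. Then $\|w\|_3=2-2\cos(2\pi/n)<1$. The eigenvectors $f_2,f_3$ are a cosine and a sine with the same eigenvalue. So all edges have the same fraction, both in our normalization and in that of [11, Eq. 4.9]. Multiplying every weight by a fixed positive function of its fraction only rescales the graph, whatever step size is used. The several-eigenvector rule of [11] therefore makes no progress here, although $\|w\|_3\to0$ as $n$ grows. All three algorithms of §4.1 converge on these cycles by Theorem 1.
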